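# THE SHARP HORGAN–PAYNE BOUND FOR CONVEX PLANE DOMAINS AND WORST-CASE OPTIMAL MASSOR PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Omega$ be a convex plane domain lying between concentric discs of radii $r<R$, and let $a=\arcsin(r/R)$. We prove that the spectrum of the Stokes Schur complement on $\Omega$ is bounded below by $\frac12-\frac{\sin 2a}{4a}$. The bound holds for every ratio $R/r$, and it is attained by every such domain that has a corner of opening $2a$. It fails for some star-shaped domains with $R/r$ close to $1$. As a consequence we obtain worst-case optimal MASSOR parameters over this class of convex domains, for the continuous Stokes problem with exact velocity solves and $Q=I$.

**Keywords** Saddle point problem, inf-sup constant, Horgan–Payne inequality, MASSOR method, optimal parameters.

**MSC(2010)** 65F10, 30A10, 35Q35.

## 1. Introduction

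On a bounded domain $\Omega\subset\mathbb R^2=\mathbb C$, the Stokes equations form the saddle point problem

$$\begin{pmatrix}A&B\\-B^{\mathrm T}&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\qquad A=-\Delta,\quad B=\nabla, \tag{1.1}$$

where $u\in H_0^1(\Omega)^2$ and $p\in L^2(\Omega)$ has mean zero. The Schur complement $S=B^{\mathrm T}A^{-1}B$ has norm $1$. The bottom $\sigma(\Omega)$ of its spectrum is the square of the inf-sup constant.

Golub, Wu and Yuan [7] introduced the SOR-like method for systems of this form. Li and Ma [9] proposed a symmetric variant with three parameters $\alpha,\beta,\omega$, the MASSOR method, and tested it on a Stokes problem on the square. Given a preconditioner $Q$ for $S$, its convergence is governed by the roots of

$$\lambda^2-(1+d_0-d_1\mu)\lambda+d_0=0,\qquad \mu\in\operatorname{spec}(Q^{-1}S), \tag{1.2}$$

where

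$$d_0=1-\frac{\omega(2-\omega)}{(1-\omega)(\alpha+\omega)},\qquad d_1=\frac{(1-d_0)\,\omega(2-\omega)}{(1-\beta\omega)(1-\omega+\beta\omega)}.$$

The best parameters are left open in [9]. Once the ends of the spectrum are known, optimizing (1.2) is classical [1, 12, 13]. The real difficulty for (1.1) is therefore to determine how small $\sigma(\Omega)$ can be, given the geometry of $\Omega$.

Write $\mathbb D_r=\{|z|<r\}$, and let $\mathbb D_r\subset\Omega\subset\mathbb D_R$ and $a=\arcsin(r/R)$. Costabel and Dauge [3], repairing an argument of Horgan and Payne [8], proved that

$$\sigma(\Omega)\ge\tfrac12(1-\cos a) \tag{1.3}$$

if $\Omega$ is star-shaped with respect to $\mathbb D_r$. In the other direction, a corner of opening $2a$ forces $\sigma(\Omega)\le\frac12-\frac{\sin2a}{4a}$; see Friedrichs [5] and Costabel, Crouzeix, Dauge and Lafranche [2]. Recently, Liu [10] proved by conformal mapping that the corner value is exact for regular polygons, which settled the case of the square. Verified enclosures for individual polygons are given in [11].

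We prove that, for every convex $\Omega$ with $\mathbb D_r\subset\Omega\subset\mathbb D_R$,

$$\sigma(\Omega)\ge\frac12-\frac{\sin2a}{4a}. \tag{1.4}$$

This is the best possible bound for each value of $R/r$. Its equality cases form an infinite-dimensional family, which contains the regular polygons of [10].

The proof constructs a weight in the Cauchy–Pompeiu formula. The argument of [8] amounts to using one particular real weight, and our starting point is theirs. The underlying duality between integrable holomorphic functions and bounded $\bar\partial$-derivatives is standard in quasiconformal theory [6]. What we add is two constructions of complex weights, one for $a\le\pi/3$ and one for $a\ge\pi/3$.

Section 2 defines the weights. Section 3 estimates them, proves (1.4) and derives the MASSOR parameters. Section 4 gives examples, and Section 5 concludes.

## 2. Modified Horgan–Payne weights

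Take $R=1$. For $a\in(0,\pi/2)$ put

$$b=\frac\pi2-a,\quad r=\sin a,\quad \ell=\cos a,\quad k=\cot a,\quad m=ak,\quad \theta=\theta(a)=\frac{r\ell}a .$$

Thus $\ell^2=m\theta$, and $\theta$ and $m$ decrease with $a$. The function $1-a\cot a$ is a power series in $a^2$ with positive coefficients. Hence $(1-m)/a^2$ and $a(1-m)'/(1-m)$ increase with $a$, and

$$\frac13\le\frac{1-m}{a^2}\le\frac4{\pi^2},\qquad \frac{d}{da}(1-m)\le\frac{\pi^2}4\,\frac{1-m}a . \tag{2.1}$$

Also,

$$\frac{1-\theta}{r^2}=2\int_0^1\frac{\sin^2ta}{\sin^2a}\,dt\quad\text{increases with }a. \tag{2.2}$$

Let $\Omega$ be a convex polygon with $\mathbb D_r\subset\Omega\subset\mathbb D_1$. Write its points as $z=s\zeta$ with $\zeta\in\partial\Omega$ and $0\le s\le1$, and put $D=1-s$. A *weight* is a Lipschitz function $N:\overline\Omega\to\mathbb C$ with $N=0$ on $\partial\Omega$ and $N(0)=-r^2$. Its *defect* is

$$\nu=1-\bar\partial N/z .$$

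For $g$ holomorphic near $\overline\Omega$, the Cauchy–Pompeiu formula for $Ng$ gives

$$\int_\Omega g-\pi r^2g(0)=\int_\Omega\nu g. \tag{2.3}$$

The Horgan–Payne weight is $r^2(s^2-1)$, and it has $|\nu|\le\ell$. We need a weight with $|\nu|\le\theta$.

### 2.1. The corner function

For $Y,D\ge0$ define $\psi\in[0,a]$ by $\cot\psi=k+D/Y$, and put

$$F(Y,D)=Y\Big(1-\frac Ca\Big),\qquad C=a-\psi-i(\psi\cot\psi-m).$$

The function $F$ is Lipschitz and homogeneous of degree one, with $F(Y,0)=Y$ and $F(0,D)=0$. With $U=\psi-e^{-i\psi}\sin\psi$, differentiation gives

$$F_D=\frac{iU}a,\qquad iF_Y-(1+ik)F_D=\frac{m-e^{-2i\psi}}a . \tag{2.4}$$

Let $w(\tau)=F_{DD}(1,\tau)=\frac2ae^{-i\psi}\sin^3\psi$, where $\cot\psi=k+\tau$. Since $F_D(1,\infty)=0$,

$$F(Y,D)=Y-\int_0^\infty\min(D,\tau Y)\,w(\tau)\,d\tau. \tag{2.5}$$

### 2.2. The weight for small angles

We first define a model function, for any $a\in(0,\pi/2)$, on the right triangle with vertices $0$, $1$, $re^{ib}$. Its points are $z=s\zeta$, where

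$$\zeta=1-x+xre^{ib}=|\zeta|e^{i\gamma},\qquad 0\le x\le1 .$$

Let $Y=\operatorname{Im}z=r\ell sx$ and

$$N_a=r^2(s^2-1)+2r\ell s\,\chi(x)\big(F(Y,D)-Y\big), \tag{2.6}$$

where

$$\chi(x)=\begin{cases}1-x,&a\le0.94,\\ \max\{1-\frac{10}9x,\ \frac89(1-x)\},&0.94<a\le1.16,\\ 0,&a>1.16.\end{cases}$$

On all three sides of the triangle, $N_a=r^2(s^2-1)$. We shall need both

$$\nu_a=1-\frac{\bar\partial N_a}z\qquad\text{and}\qquad\nu_a^0=1-\frac1{2|z|}\frac{\partial N_a}{\partial|z|}.$$

Now let $\Omega$ be a convex polygon with $\mathbb D_{r_0}\subset\Omega\subset\mathbb D_1$, where $r_0=\sin a_0$ and $a_0\le\pi/3$. Cut $\Omega$ along the rays through the local extrema of $|\zeta|$ on $\partial\Omega$.

Take a boundary arc running counterclockwise from a local maximum $P$ to the next local minimum $T$. The point $T$ is the foot of the perpendicular from $0$ to a side. By convexity, the distance $h$ from $0$ to the line of the current side decreases at each vertex of the arc. Hence $h\ge|T|$ on the whole arc.

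Define $a\ge a_0$ by $\sin a=|T|/|P|$. For the point $\zeta$ of the arc with polar angle $\varphi$, put $\gamma(\varphi)=b-\arccos(|T|/|\zeta|)$. Then

$$\gamma'=\Big(\frac{|\zeta|^2/h^2-1}{|\zeta|^2/|T|^2-1}\Big)^{1/2}\in[0,1].$$

On the corresponding piece of $\Omega$ set

$$N(z)=\frac{r_0^2}{r^2}\,N_a\Big(\frac{|z|e^{i\gamma(\varphi)}}{|P|}\Big).$$

For arcs of the other orientation, reflect and take the complex conjugate.

The change of variables preserves $s$. So $N=r_0^2(s^2-1)$ on the cuts and on $\partial\Omega$, and $N$ is a weight. Up to conjugation, its defect is

$$1-c+c\big(\gamma'\nu_a+(1-\gamma')\nu_a^0\big),\qquad c=\frac{r_0^2}{|T|^2}\in\Big[\frac{r_0^2}{r^2},1\Big]. \tag{2.7}$$

### 2.3. The weight for large angles

Let $a\ge\pi/3$, and suppose that $\Omega$ has a vertex $\zeta_0$ on the unit circle. Number the vertices $\zeta_0,\zeta_1,\dots,\zeta_M=\zeta_0$ counterclockwise. Let $\Delta_j$ be the triangle with vertices $0,\zeta_{j-1},\zeta_j$.

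The side $[\zeta_{j-1},\zeta_j]$ extends to a chord of the unit circle from $P=n_je^{-ib_j}$ to $P^*=n_je^{ib_j}$. Here $|n_j|=1$ and $0<b_j\le b\le\pi/6$. On $\Delta_j$ put

$$Y=\operatorname{Im}(\bar Pz),\qquad Y^*=\operatorname{Im}(P^*\bar z).$$

Elementary geometry gives

$$z=\frac{Y^*P+YP^*}{\sin2b_j},\qquad \frac{YY^*}{\cos^2b_j}=s^2(1-|\zeta|^2). \tag{2.8}$$

We shall replace each of the factors $Y,Y^*$ by a function that behaves like $F$.

Let $y_j^-=Y(\zeta_{j-1})$ and $y_j^+=Y(\zeta_j)$, both computed in $\Delta_j$. When the boundary turns at a vertex, $P$ moves towards the ray through that vertex. The angle between $P$ and that ray is at most $\pi/3$. Therefore

$$y_j^-=q_jy_{j-1}^+,\qquad 0\le q_j\le1,\qquad q_1=0 .$$

For $\tau>0$ define functions $\phi_j$ on $\Delta_j$ successively by

$$\phi_j(z,\tau)=\begin{cases}1-s,&t\ge1,\\ t-s+q_j\phi_{j-1}(t\zeta_{j-1},\tau),&t<1,\end{cases}\qquad t=\frac{s+\tau Y}{1+\tau y_j^-}. \tag{2.9}$$

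In particular $\phi_1=\min(D,\tau Y)$. Following (2.5), put

$$\mathcal F=Y-\int_0^\infty\phi_j(z,\tau)\,w(\tau)\,d\tau,\qquad G=\mathcal F/Y .$$

The same construction performed clockwise, with $Y^*$ in place of $Y$, gives $\mathcal F^*$ and $G^*$. Finally set

$$N=r^2\Big(|z|^2-1+\frac{\mathcal F\,\overline{\mathcal F^*}}{\cos^2b_j}\Big)=r^2\Big(|z|^2-1+s^2(1-|\zeta|^2)\,G\,\overline{G^*}\Big). \tag{2.10}$$

On the ray through $\zeta_{j-1}$ we have $\phi_j=q_j\phi_{j-1}$. Hence $G$, and likewise $G^*$, is continuous across this ray unless $|\zeta_{j-1}|=1$. In that case the product in (2.10) vanishes on the ray. Also $G=G^*=1$ on $\partial\Omega$.

Each $\phi_j$ is piecewise affine with Lipschitz constant $O(1+\tau)$, and $w(\tau)=O(\tau^{-3})$. So $N$ is Lipschitz, and it is a weight.

## 3. The sharp bound and convergence of the MASSOR method

We begin with three lemmas. The first concerns Section 2.2, and the other two concern Section 2.3.

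Given $a$, call $\nu\in\mathbb C$ *admissible* if

$$|1-c+c\nu|\le\theta(a_0)\quad\text{whenever}\quad 0<a_0\le\min(a,\pi/3),\quad \frac{\sin^2a_0}{\sin^2a}\le c\le1 .$$

The admissible numbers form a convex set. By (2.2) this set contains the disc $|\nu|\le\theta(a)$. If $a>\pi/3$, it suffices to test $a_0=\pi/3$: factor $c$ into two scalings and apply (2.2) to the second.

**Lemma 3.1.** *For every $a\in(0,\pi/2)$, the values of $\nu_a$ and $\nu_a^0$ are admissible.*

**Proof.** Put $\theta_0=\theta(\pi/3)=0.41349\ldots$ and $\vartheta=b-\gamma$.

*Step 1: $a>1.16$.* Here $\nu_a^0=\sin^2\vartheta\le\ell^2\le\theta$ and $\nu_a=1-e^{i\vartheta}\cos\vartheta$. For $3/(4r^2)\le c\le1$,

$$|1-c+c\nu_a|^2=1-c(2-c)\cos^2\vartheta\le1-\frac34\Big(2-\frac3{4r^2}\Big)<0.17<\theta_0^2 .$$

From now on $a\le1.16$. Then $m>0.505$ and $r^2<0.841$.

*Step 2: the bound $|\nu_a^0|\le\theta$.* The quantity $\nu_a^0$ is affine in the value $\chi\in[0,1-x]$. For $\chi=0$ it is $\sin^2\vartheta\le\theta$. So we may take $\chi=1-x$. With $p=\sin\vartheta/\ell$, differentiating (2.6) gives $\nu_a^0/\theta=I_1+iI_2$, where

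$$\begin{aligned}I_1&=p\big[(m-\sin^2\psi)\cos\gamma+(a-2\psi-\sin\psi\cos\psi)\sin\gamma\big],\\ I_2&=p\big[(\psi-\sin\psi\cos\psi)\cos\gamma+(2m-\psi\cot\psi-\cos^2\psi)\sin\gamma\big].\end{aligned}$$

As $\psi$ increases, $I_1$ decreases and $I_2$ increases. Evaluate at $\psi=0$ and $\psi=a$, and use $2p\sin\gamma\le\ell/(1+r)$. This gives

$$-(r^2-m)_+-\frac m2\le I_1\le m,\qquad -(1-m)\le I_2\le(a-r\ell)\frac{\sin2\vartheta}{\sin2b}.$$

There are three cases.

- If $a\le\pi/4$, then $|I_1|\le m$ and $I_2\le\frac\pi6a^2$. By (2.1), $I_2^2\le1-m$.
- If $\pi/4\le a\le\pi/3$, then $|I_1|\le\pi/4$ and $|I_2|\le0.615$.
- If $\pi/3\le a\le1.16$, then $|I_1|\le0.605$ and $|I_2|\le0.794$.

In each case $I_1^2+I_2^2\le1$.

*Step 3: a formula for $\nu_a$.* Put

$$\delta=a-2\psi\in[-a,a],\qquad E=e^{i\delta},\qquad H=a/r,\qquad d=\psi\cot\psi-m .$$

Then $C=\frac{a+\delta}2-id$ and $0\le d\le1-m$. By concavity, $d\ge(1-m)/2$ when $\delta\ge0$.

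On an interval where $\chi=p_0-p_1x$, (2.4) gives $\zeta\nu_a=\theta e^{-ia}L$, with

$$L=\chi E+(1-x-\chi)H+x\big(p_1r+i(p_0-p_1)\ell\big)C. \tag{3.1}$$

For fixed $\psi$ we compare $|L|^2$ with

$$|\zeta|^2=(1-x)^2+2r^2x(1-x)+r^2x^2\ge r^2 .$$

We shall use

$$\operatorname{Re}(\bar EC)\le\tfrac12(a\cos\delta+\sin\delta)\ \ (\delta\ge0),\qquad |C|^2\le\tfrac14a^2+(1-m)^2\ \ (\delta\le0). \tag{3.2}$$

In both cases $\operatorname{Re}(\bar EC)\le\frac12\sqrt{1+a^2}$.

*Step 4: $a\le0.94$.* Here $L=(1-x)E+rxC$, and $|C|^2\le a^2+(1-m)^2<1$. So $|L|\le|\zeta|$ follows once $\operatorname{Re}(\bar EC)\le r$.

For $a\le\pi/4$, (3.2) bounds $\operatorname{Re}(\bar EC)$ by $\frac12(a\ell+r)$ or by $0.58a$, and both are at most $r$. For $\pi/4\le a\le0.94$, we have $\frac12\sqrt{1+a^2}<0.69<r$.

*Step 5: $0.94<a\le1.16$.* In this range,

$$0.652\le r^2\le0.841,\quad H\le1.266,\quad a\ell\le0.56,\quad r+a\ell\le1.4,\quad \tfrac12\sqrt{1+a^2}\le0.85r .$$

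We also use $\cos\delta+t\delta\le1+0.52t^2$ for $0\le t\le0.58$ and $0\le\delta\le a$. The quadratic inequalities in $r^2$ below are convex, so they need only be checked at the endpoints.

First let $0\le x\le\frac12$. Then $L=(1-x)E+xC_1$, where

$$C_1=\tfrac19(H-E)+\big(\tfrac{10}9r-\tfrac i9\ell\big)C .$$

The function $(|\zeta|^2-|L|^2)/x$ is affine in $x$. It is therefore nonnegative on $[0,\frac12]$ if

$$\operatorname{Re}(\bar EC_1)\le r^2\qquad\text{and}\qquad|E+C_1|^2\le1+3r^2 . \tag{3.3}$$

Since $\operatorname{Im}(\bar EC)\le\frac a2|\sin\delta|$,

$$\operatorname{Re}(\bar EC_1)\le\tfrac{8.5}9r^2+\tfrac19\big(\sqrt{1.266^2+0.28^2}-1\big)\le r^2 .$$

If $\delta\le0$, then $|E+C_1|\le1.03+0.95r^2$. If $\delta\ge0$, then

$$0\le\operatorname{Re}(E+C_1)\le\tfrac89\cos\delta+\tfrac19H+\tfrac59r(a+\delta)\le1.03+0.884r^2,$$

$$-0.59\le-\tfrac{10}9r(1-m)-\tfrac19a\ell\le\operatorname{Im}(E+C_1)\le\tfrac13r+\tfrac12a\ell\le0.59 .$$

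Either set of bounds gives the second inequality in (3.3).

Now let $\frac12\le x\le1$. Then $L=(1-x)(\frac89E+\frac19H)+\frac89rxC$. Consider first $x=\frac12$. If $\delta\le0$, then $|2L|\le1.03+0.76r^2$. If $\delta\ge0$, then

$$0\le\operatorname{Re}2L\le1.03+0.68r^2,\qquad|\operatorname{Im}2L|\le\tfrac49(r+a\ell).$$

In both cases $|2L|^2\le(1.03+0.68r^2)^2+0.39$. Hence $|L|\le r$ at $x=\frac12$, and $|L|\le0.96r$ there if $a\ge\pi/3$.

If $a\le\pi/3$, then $|C|<9/8$, so $|L|\le r$ at $x=1$ also. By convexity, $|L|\le r\le|\zeta|$ on $[\frac12,1]$.

If $a>\pi/3$, fix $c\in[3/(4r^2),1]\subset[0.89,1]$. It suffices to show that

$$|(1-c)\zeta+c\,\zeta\nu_a|\le r\theta_0 .$$

The left side is convex in $x$, so we check the two endpoints. At $x=\frac12$ we have $|\zeta|\le1.041r$. Since $\theta\ge0.31$, the left side is at most

$$r\big(1.041(1-c)+0.96c\theta\big)\le r(1-c+c\theta)\le r\theta_0 .$$

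At $x=1$ we have $\nu_a=-\frac89i\theta C$, so $\operatorname{Re}\nu_a\le0$. Moreover $\theta(1-m)=ar\ell\cdot\frac{1-m}{a^2}\le0.455\cdot0.368<0.1675$. Hence

$$|\nu_a|\le\tfrac89\sqrt{\tfrac3{16}+0.1675^2}<\theta_0 .$$

It follows that $|1-c+c\nu_a|^2\le(1-c)^2+c^2\theta_0^2\le\theta_0^2$. □

In the next two lemmas $a\ge\pi/3$, so $m<0.605$. Put $\eta=(1-m)/a\le2/\pi$ and $\varrho=\cos2b\ge\frac12$. Define

$$\mathcal C=\{e^{-2i\psi}:0\le\psi\le a\},\qquad \mathcal L=\operatorname{conv}\big(\mathcal C\cup\{m-\tfrac12\}\big),$$

$$\mathcal Q=\operatorname{conv}\{0,\ 1,\ \tfrac35+i\eta,\ i\eta\},\qquad \mathcal X=\operatorname{conv}\big(\mathcal C\cup\overline{\mathbb D_\varrho}\big).$$

All four sets lie in the closed unit disc.

**Lemma 3.2.** *In the construction of Section 2.3, let $\kappa=\tan b_j/k\in(0,1]$. Then, almost everywhere on $\Delta_j$,*

$$G\in\mathcal Q\qquad\text{and}\qquad \kappa\,\bar\partial\mathcal F=\frac P{2a}(m-\Xi)\quad\text{with }\Xi\in\mathcal L .$$

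**Proof.** Use $(Y,D)$ as coordinates on $\Delta_j$, and let $\Lambda_j=\partial_D\phi_j$. We show by induction on $j$ that:

- **(a)** $0\le\phi_j\le\min(D,\tau Y)$.
- **(b)** $\partial_Y\phi_j=\tau(1-\Lambda_j)$, and $\Lambda_j\in[0,1]$ is nondecreasing in $\tau$ and, along each ray, in $s$.
- **(c)** $\phi_j$ is nondecreasing in $\tau$.

For $t\ge1$ we have $\phi_j=D\le\tau Y$. For $t<1$, the induction hypothesis gives $\phi_j\le t-s+q_j(1-t)\le D$ and $\phi_j\le t-s+\tau ty_j^-=\tau Y$. This proves (a).

The identity in (b) holds because $\phi_j-D$ depends on $z$ only through $t$. For $t>1$ we have $\Lambda_j=1$. For $t<1$, differentiating (2.9) gives

$$\Lambda_j=\frac{q_j+\tau y_j^-}{1+\tau y_j^-}\,\Lambda_{j-1}(t\zeta_{j-1},\tau).$$

The fraction lies in $[0,1]$ and is nondecreasing in $\tau$. Since $Y\ge sy_j^-$, the variable $t$ is nondecreasing in $\tau$, and it increases with $s$ along rays. This proves (b).

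The second expression in (2.9) has $t$-derivative at least $1-q_j\ge0$. It is nondecreasing in $\tau$ for fixed $t$, and it equals $1-s$ at $t=1$. This proves (c).

Now fix $z$ and put $\Phi(\tau)=\phi_j/Y$. Then

$$1-G=\int_0^\infty\Phi\,w\,d\tau=-\int_0^\infty F_D(1,\tau)\,d\Phi(\tau).$$

We have $0\le\Phi\le\tau$, $\operatorname{Re}w\ge0\ge\operatorname{Im}w$ and $\int\tau w\,d\tau=1-i\eta$. So the first integral gives $0\le\operatorname{Re}G\le1$ and $0\le\operatorname{Im}G\le\eta$. In the second integral $d\Phi\ge0$, and by (2.1),

$$\frac{\operatorname{Im}F_D}{-\operatorname{Re}F_D}=\frac d{d\psi}(1-\psi\cot\psi)\le\frac52\eta .$$

Hence $\operatorname{Im}G\le\frac52\eta(1-\operatorname{Re}G)$. Together these inequalities say that $G\in\mathcal Q$.

By (b), $\tau\mapsto\Lambda_j(z,\tau)$ is an average of step functions $\mathbf 1_{\tau>\tau_0}$ with $\tau_0\in[0,\infty]$. Such a step function is $\partial_D\min(D,\tau Y)$ at a point where $D/Y=\tau_0$. By (2.5), the pair $(\mathcal F_Y,\mathcal F_D)$ is therefore an average of values of $(F_Y,F_D)$.

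We have $\bar\partial Y=iP/2$ and $\bar\partial D=-P(1+i\kappa k)/2$. So by (2.4), $\Xi$ is an average of the numbers

$$\kappa^2e^{-2i\psi}+2\kappa(1-\kappa)\frac{W+m}2+(1-\kappa)^2m,\qquad W=e^{-2i\psi}+kU .$$

As $\psi$ runs over $[0,a]$, $\operatorname{Re}W$ decreases from $1$ to $m-r^2$, and $-1\le\operatorname{Im}W\le0$. Hence $(W+m)/2$ and $m$ both lie in

$$\{|\Xi|\le1,\ \operatorname{Im}\Xi\le0,\ \operatorname{Re}\Xi\ge m-\tfrac12\}\subset\mathcal L .$$

The three coefficients above are nonnegative and sum to $1$, so $\Xi\in\mathcal L$. □

**Lemma 3.3.** *If $G\in\mathcal Q$ and $\Xi\in\mathcal L$, then $X=m+\bar G(\Xi-m)$ lies in $\mathcal X$.*

**Proof.** The set $\mathcal X$ is described by

$$|X|\le1,\qquad \operatorname{Re}(Xe^{-i\vartheta})\le\varrho\quad(2b\le\vartheta\le\pi). \tag{3.4}$$

We first show that only the two ends of the arc $\mathcal C$ need be considered. Write $X=m(1-\bar G)+\bar G\Xi$.

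On the unit circle, $|X|$ is largest when $\Xi$ has the direction of $G-|G|^2$. This direction lies in the closed upper half-plane. So on $\mathcal C$ the maximum of $|X|$ occurs at an end.

Next, for $\Xi=e^{-2i\psi}$,

$$\operatorname{Re}(Xe^{-i\vartheta})=m\operatorname{Re}\big((1-\bar G)e^{-i\vartheta}\big)+|G|\cos(\arg G+2\psi+\vartheta).$$

At an interior maximum in $\psi$, the argument of the cosine is $2\pi$. Keep it fixed, increase $\psi$ to $a$ and decrease $\vartheta$. Then $\vartheta$ stays in $[\pi/2,\pi]$. The first term does not decrease, because $1-\bar G$ lies in the first quadrant.

Since $X$ is affine in each of $G$ and $\Xi$, it remains to take $\Xi\in\{1,\ m-\frac12,\ e^{-2ia}\}$ and $G$ a vertex of $\mathcal Q$. The vertices $0$ and $1$ give $X=m$ and $X=\Xi$, which lie in $\mathcal X$. So let $G=\xi+i\eta$ with $\xi\in\{0,\frac35\}$.

*The point $\Xi=1$.* Here $X$ lies in the fourth quadrant of the unit disc, which is contained in $\mathcal X$.

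*The point $\Xi=m-\frac12$.* For $\xi=0$, $X=m+(1-m)\frac i{2a}$ is a convex combination of $1$ and a point of $\mathbb D_{1/2}$. For $\xi=\frac35$, we have $|X|^2=(m-0.3)^2+\eta^2/4<\frac14$.

*The point $\Xi=e^{-2ia}=-e^{2ib}$.* Write $Xe^{-2ib}=X'+iX''$. Then

$$X'=(1-\xi)m\varrho+(1-m)(1-\varrho)-\xi,\qquad aX''=(1-m)(1+m\varrho)-(1-\xi)m^2(1+\varrho).$$

Note that $\varrho=1-2m^2r^2/a^2\ge1-\frac{11}8m^2$.

Let $\xi=0$. Then $1-\varrho\le X'\le\varrho$ and $X''\ge-\sin2b$. If $X''\le0$, these bounds give (3.4). Suppose $X''>0$. Use $\varrho\le1$ when $m\le\frac12$, and $\varrho\ge\frac12$ when $m\ge\frac12$. This gives

$$aX''=1-m-m^2+m(1-2m)\varrho\le1-\tfrac{11}4m^2 .$$

The right side is at most $2\varrho-1$. It is also at most $2(1-m)^2$, which by (2.1) is at most $a^2(1-m)$. Hence

$$X''^2\le(1-m)(2\varrho-1)=\varrho-X'\le\varrho^2-X'^2,$$

and $|X|\le\varrho$.

Let $\xi=\frac35$. From $m\le\frac23$ and $\varrho\ge\frac12$ we get $-\frac35\varrho\le X'\le0$. Also

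$$0\le1-m-\tfrac25m^2\le(1-\tfrac{11}8m^2)(1-\tfrac34m)\le\varrho(1-\tfrac34m).$$

Since $aX''=1-m-\frac25m^2+\varrho(m-\frac75m^2)$, it follows that

$$0\le\frac{aX''}\varrho\le1+\frac m4-\frac75m^2\le\frac54\Big(1-\frac23m\Big)\le\frac54\sqrt{1-m}\le\frac45a .$$

Thus $0\le X''\le\frac45\varrho$, and again $|X|\le\varrho$. □

We can now prove the main results.

**Theorem 3.1.** *Let $\Omega$ be a convex domain with $\mathbb D_r\subset\Omega\subset\mathbb D_R$, where $0<r<R$, and let $a=\arcsin(r/R)$. Every integrable holomorphic function $g$ on $\Omega$ satisfies*

$$\Big|\int_\Omega g-\pi r^2g(0)\Big|\le\frac{\sin2a}{2a}\int_\Omega|g| . \tag{3.5}$$

**Proof.** Exhaust $\Omega$ by relatively compact convex polygons containing discs $\mathbb D_{r'}$ with $r'\uparrow r$. By dominated convergence, we may assume that $\Omega$ is a polygon and that $g$ is holomorphic near $\overline\Omega$. Decreasing $R$ decreases $\theta$. So, after scaling, we may also assume that $R=1$ and that a vertex lies on the unit circle. By (2.3) it suffices to find a weight with $|\nu|\le\theta$.

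If $a\le\pi/3$, take the weight of Section 2.2. The bound follows from (2.7) and Lemma 3.1.

If $a\ge\pi/3$, take the weight (2.10). Apply Lemma 3.2 to $\mathcal F$ and, after reflection, to $\mathcal F^*$. Using (2.8) and $\ell^2=m\theta$, we obtain

$$\nu=\theta\,\frac{Y^*PX+YP^*\overline{X^*}}{Y^*P+YP^*},\qquad X=m+\overline{G^*}(\Xi-m),\quad X^*=m+\bar G(\Xi^*-m).$$

By Lemma 3.3, $X,X^*\in\mathcal X$. In particular $|X|,|X^*|\le1$. Since $Y,Y^*\ge0$, expanding the squared moduli shows that $|\nu|\le\theta$ provided that

$$\operatorname{Re}(e^{-2ib_j}XX^*)\le\cos2b_j .$$

By bilinearity it suffices to check this at extreme points of $\mathcal X$. If one factor has modulus $\varrho$, the left side is at most $\cos2b\le\cos2b_j$. If both factors lie on $\mathcal C$, the left side is the cosine of an angle in $[2b_j,\,2b_j+4a]\subset[2b_j,\,2\pi-2b_j]$. The inequality holds in both cases. □

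**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*

$$\sigma(\Omega)\ge\sigma_*:=\frac12-\frac{\sin2a}{4a}.$$

*Equality holds if $\Omega$ has a corner of opening $2a$. In particular, it holds for the interior of the convex hull of $\mathbb D_r$ and one point of modulus $R$.*

**Proof.** Let $\Gamma$ be the least constant such that $\|u\|^2\le\Gamma\|v\|^2$ for all holomorphic $f=u+iv\in L^2(\Omega)$ of mean zero. By [3, Theorem 2.1], $1/\sigma(\Omega)=1+\Gamma$ on every bounded plane domain. Equivalently,

$$1-2\sigma(\Omega)=\sup_f\frac{\operatorname{Re}\int_\Omega f^2}{\int_\Omega|f|^2}, \tag{3.6}$$

with the supremum over the same functions.

Given such an $f$, put $\tilde u=u-u(0)$ and $g=(\tilde u+iv)^2$. Then $\operatorname{Re}g(0)\le0$, so (3.5) gives

$$\|\tilde u\|^2-\|v\|^2\le\theta\big(\|\tilde u\|^2+\|v\|^2\big).$$

Since $u$ has mean zero, $\|u\|\le\|\tilde u\|$. Hence $\Gamma\le(1+\theta)/(1-\theta)$, which is the stated bound.

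A point of modulus less than $R$ sees $\mathbb D_r$ under an angle greater than $2a$. So a corner of opening $2a$ lies on $|z|=R$, say at $z=R$, and near it $\Omega$ is the sector tangent to $\mathbb D_r$. As in [2, 5], take $f=(R-z)^{\varepsilon-1}$. As $\varepsilon\downarrow0$ its mean stays bounded, and

$$\int_\Omega|f|^2=\frac a\varepsilon+O(1),\qquad\int_\Omega f^2=\frac{\sin2a}{2\varepsilon}+O(1).$$

Subtracting the mean and using (3.6) gives $\sigma(\Omega)\le\sigma_*$. □

Apply the MASSOR method to (1.1) with $Q=I$ and exact solves with $A$. Define its convergence factor $\rho(\Omega)$ as the largest modulus of a root of (1.2).

**Corollary 3.1.** *Fix $0<r<R$. Over all convex domains with $\mathbb D_r\subset\Omega\subset\mathbb D_R$, and all real parameters for which the method is defined,*

$$\min_{\alpha,\beta,\omega}\ \max_\Omega\ \rho(\Omega)=\rho_*:=\frac{1-\sqrt{\sigma_*}}{1+\sqrt{\sigma_*}} .$$

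*The minimum is attained at*

$$\beta_*=0,\qquad \omega_*=1-\frac{\sqrt{1+4\sigma_*}-1}{2\sqrt{\sigma_*}},\qquad \alpha_*=\frac{(1+\sqrt{\sigma_*})^2}{4\sigma_*}-\omega_* .$$

*These parameters are optimal for each individual domain of the class that has a corner of opening $2a$.*

**Proof.** The stated parameters give $d_0=\rho_*^2$ and $d_1=(1+\rho_*)^2$. For $\mu\in[\sigma_*,1]$ we then have $|1+d_0-d_1\mu|\le2\rho_*$, so both roots have modulus $\rho_*$. By Theorem 3.2 this covers the spectrum of $S$.

Conversely, let $\Omega$ have a corner of opening $2a$, so that $\sigma_*$ and $1$ are in the spectrum. Suppose all roots have modulus at most $\rho\in(0,1)$. The root criterion for real quadratics [13] gives $|d_0|\le\rho^2$ and $|1+d_0-d_1\mu|\le\rho+d_0/\rho$. Hence

$$(1-\rho)^2\le d_1\mu\le(1+\rho)^2\qquad\text{for }\mu=\sigma_*\text{ and }\mu=1 .$$

This forces $\rho\ge\rho_*$. □

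**Remark 3.1.** The lower bound passes to the Crouzeix–Raviart discretization [4] on every triangulation of a convex polygon in the class. Its interpolation operator preserves the elementwise mean of the divergence and does not increase the broken $H^1$ seminorm. So, with $Q$ the pressure mass matrix, the eigenvalues on mean-free pressures lie in $[\sigma_*,2]$. We make no claim about the finite difference matrices tested in [9].

## 4. Examples

**Example 4.1.** Let $\Omega$ be a convex polygon circumscribed about $\mathbb D_r$, with smallest angle $2a$. Its farthest vertex has modulus $r/\sin a$, so Theorem 3.2 gives $\sigma(\Omega)=\sigma_*$. For regular polygons this recovers the formula of [10]. The value does not change if the other corners are cut off or rounded in any way, provided that the domain stays convex and still contains $\mathbb D_r$.

Table 1 evaluates our formulas at the ratios of the regular hexagon, the square and the equilateral triangle. Each row applies to every convex domain lying between concentric discs with that ratio.

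**Table 1.** Lower bounds for $\sigma(\Omega)$ and worst-case optimal parameters, with $\beta_*=0$.

| $R/r$ | bound (1.3) | $\sigma_*$ | $\omega_*$ | $\alpha_*$ | $\rho_*$ |
|---|---|---|---|---|---|
| $2/\sqrt3$ | 0.2500 | 0.2933 | 0.562 | 1.464 | 0.297 |
| $\sqrt2$ | 0.1464 | 0.1817 | 0.632 | 2.167 | 0.402 |
| $2$ | 0.0670 | 0.0865 | 0.728 | 4.112 | 0.545 |

**Example 4.2.** Unlike (1.3), Theorem 3.2 does not hold for all star-shaped domains. Let $V$ be $2\pi$-periodic with $V(x)=\frac\pi2-|x|$ on $[-\pi,\pi]$. For $\varepsilon>0$ and even $n$, put

$$\Omega=\{z:\ |z|<\exp(\varepsilon V(n\arg z)/n)\}.$$

The tangent line at $\zeta\in\partial\Omega$ has distance $|\zeta|/\sqrt{1+\varepsilon^2}$ from $0$. So $\Omega$ is star-shaped with respect to a disc $\mathbb D_r$ and lies in a disc $\mathbb D_R$, with $a\to\operatorname{arccot}\varepsilon$ as $n\to\infty$. In this limit $\theta=2\varepsilon/\pi+O(\varepsilon^2)$.

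The function $f=z^{n/2}+\frac12z^{5n/2}$ has mean zero by symmetry, and $f^2=z^n+z^{3n}+\frac14z^{5n}$. For odd $j$, polar coordinates give

$$\lim_{n\to\infty}n\int_\Omega z^{jn}=\frac1j\int_{-\pi}^{\pi}e^{ijx+j\varepsilon V(x)}\,dx=\frac{4\varepsilon}{j^2}+O(\varepsilon^2).$$

Similarly, $n\int_\Omega|f|^2\to2\pi(1+\frac1{20})+O(\varepsilon)$. The quotient in (3.6) therefore tends to

$$\frac{1+\frac19+\frac1{100}}{1+\frac1{20}}\cdot\frac{2\varepsilon}\pi+O(\varepsilon^2).$$

The first factor exceeds $1.06$. Hence $\sigma(\Omega)<\sigma_*$ for small $\varepsilon$ and sufficiently large $n$.

## 5. Conclusions

We have determined the smallest inf-sup constant of a convex plane domain lying between two given concentric discs, for every ratio of the radii. It is the value forced by the sharpest corner that the two discs allow. This gives worst-case optimal MASSOR parameters for the continuous Stokes problem on such domains. The sharp constant for nearly circular star-shaped domains is different, and we have not determined it.
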